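# How Many Imagined Futures Does It Take to Improve on Predictive Sampling?

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive sampling acts in a non-stationary bandit by simulating future rewards. Its guarantees are stated against oracles that agents generally cannot match, so they do not say how much could be gained by simulating more. We answer this question for Bernoulli bandits with $K$ actions, horizon $T$, and cumulative predictive information at most $D$. An agent may draw $N$ reward sequences from the prior, each conditioned on an event of its choice, and is judged by its worst-case gap to the Bayes-optimal policy. The best possible gap is of order $\sqrt{KTD}$ for every budget between $T^3$ and $\exp(\sqrt{TD/K})$, and predictive sampling attains it. Past this threshold the gap decays like $(\log N)^{-1/2}$, with upper and lower bounds that match within a factor of order $\sqrt{\log(T/D)}$.

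## 1 Introduction

Predictive sampling (PS), introduced by Liu, Kuang and Van Roy (2022), imagines one sequence of future rewards at each timestep and selects the action that would look best if that sequence were real. With $K$ actions and bounded rewards, its regret over $T$ timesteps is $O(\sqrt{KT\Delta})$, where $\Delta$ is the cumulative predictive information. PS needs no hidden-state model, and its authors suggest running it on a black-box generator of rewards.

An agent that has such a generator, however, need not stop at one imagined future. It can search a tree, estimate information gains, or train a policy on simulated episodes. With enough simulation it approaches the Bayes-optimal policy. Regret lower bounds do not measure the value of this effort, because they apply to the Bayes-optimal policy too.

How much simulation does it take to improve on PS? Let $\mathrm{Gap}(N)$ be the smallest worst-case shortfall from the Bayes-optimal return that $N$ simulations can guarantee over Bernoulli bandits with $\Delta\le D$. Let $L=\sqrt{TD/K}$. Under mild conditions on the parameters, we prove that, up to universal constants,

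$$
\sqrt{KTD}\,\min\left\{1,\sqrt{\frac{L}{\log N}}\right\}
\;\lesssim\;\mathrm{Gap}(N)\;\lesssim\;
\sqrt{KTD}\,\min\left\{1,\sqrt{\frac{L\log(T/D)}{\log N}}\right\}.
$$

One might expect about $e^D$ simulations to suffice when there are only $D$ nats to learn. The true threshold is much higher. With two actions and $D=\log T$, PS has gap $O(\sqrt{T\log T})$, and even $\exp(\sqrt{T\log T})$ simulations cannot improve this order.

Our contributions are as follows.

1. We prove a lower bound for agents that may condition their simulations on arbitrary events and have unlimited computation.
2. We deduce that a Monte Carlo implementation of PS is minimax optimal, up to a constant, among all agents that use at most $e^L$ simulations.
3. We construct an agent that nearly matches the lower bound at larger budgets, using only unconditional simulations.

**Structure of the paper.** Section 2 reviews related work, and Section 3 explains the threshold through a coin-tossing game. Section 4 defines the model, Section 5 describes two agents, and Section 6 states the results. Section 7 concludes. The appendices contain the proofs.

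## 2 Related Work

**Non-Stationary Bandit Learning.** The closest work is Liu et al. (2022), which builds on Russo and Van Roy (2016). Its results imply a gap of $O(\sqrt{KT\Delta})$ for exact PS in reversible bandits. Min and Russo (2023) bound regret through the entropy of the optimal action process. Song, Russo and Pacchiano (2026) obtain a comparable bound for an agent that seeks information about future optimal actions. These papers use oracle benchmarks. We use the Bayes-optimal benchmark and determine the role of the simulation budget.

**Planning and Meta-Learning from Simulations.** Kearns, Mansour and Ng (2002) show that general planning from a simulator requires a budget exponential in the horizon. Guez, Silver and Dayan (2012) and Min, Maglaras and Moallemi (2019) improve Bayesian decisions by planning on samples. Tamar, Soudry and Zisselman (2022) and Rimon, Tamar and Adler (2022) bound the number of sampled tasks needed to approach Bayes-optimality. Their general bounds are exponential in the horizon and the parameter dimension, respectively. We know of no earlier bounds on this budget in terms of predictive information. Our simulator is the conditional sampling oracle of Chakraborty et al. (2013) and Canonne, Ron and Servedio (2015).

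**Information-Theoretic Tools.** Cumulative predictive information equals binding information, also called dual total correlation (Abdallah and Plumbley, 2010). Austin (2018) studies laws for which it is small by conditioning on subsets of coordinates. Our upper bound combines that idea with low-degree truncation (Linial, Mansour and Nisan, 1993) and rejection sampling (Harsha et al., 2010). Our lower bound hides a random codeword among fair coins, an idea used for bandits with expert advice (Ito, 2024). It also uses the "identical until bad" coupling from cryptography (Bellare and Rogaway, 2006).

## 3 Motivation

This section is informal. Appendix B makes the construction precise.

### 3.1 A Coin-Tossing Game with a Hidden Hint

Suppose you toss one of $K$ coins at each timestep. For most of the game, the first coin has bias $3/4$ and the others look fair. With a small probability $p$, however, the game is *active*, and one of the other coins follows a script. Knowing the script is worth order $T$. Recognizing a scripted coin takes about $\ell$ tosses, so searching for it does not pay when $K\ell\gtrsim pT$.

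Two short stages come first. In the *announcement* stage, one of the first two coins spells out the name of the script while the other spells out noise. You can listen to only one at a time. Before that comes a *hint* stage of $n$ timesteps. Tossing the first two coins in one secret order reveals which will make the announcement, with accuracy $(1+b)/2$.

The Bayes-optimal agent knows the order, and gains order $pbT$ from it. A simulator can hide the order from $e^{\Omega(n)}$ calls.

### 3.2 Where the Threshold Comes From

The game has predictive information of order at most $p(\ell+nb^2)$. Setting $p\ell=D$ and $K\ell=pT$ gives $\ell=L$ and $pT=\sqrt{KTD}$.

A hint of constant strength therefore fits within the information budget as long as $n\lesssim L$. A longer hint must be weakened to $b\approx\sqrt{L/n}$. Taking $n\approx\log N$ produces both regimes of the result.

## 4 Models and Definitions

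Logarithms are natural. Let $\Sigma=\{0,1\}^K$. A *Bernoulli bandit* is a law $\nu$ of a reward table $R=(R_1,\dots,R_T)\in\Sigma^T$. At time $t$, a policy selects $A_t$ using the history $H_{t-1}$ and independent randomness, and observes $R_{t,A_t}$. We write $\mathrm{Return}_\nu(\pi)$ for its expected total reward and $V^*(\nu)=\max_\pi\mathrm{Return}_\nu(\pi)$.

Let $R_{-t}$ be the table without $R_t$. The *cumulative predictive information* is

$$
\Delta(\nu)=\sum_{t=1}^T\Delta_t=\mathbb H(R)-\sum_{t=1}^T\mathbb H(R_t\mid R_{-t}),
\qquad \Delta_t=\mathbb I(R_{t+1:T};R_t\mid R_{1:t-1}). \tag{1}
$$

This is the quantity of Liu et al. (2022) when rewards vanish after time $T$. Their *hindsight regret* is

$$
\mathrm{Regret}_{\mathrm H}(\pi)=\sum_{t=1}^T\mathbb E\Big[\max_a\mathbb E[R_{t,a}\mid R_{1:t-1}]\Big]-\mathrm{Return}_\nu(\pi).
$$

It is nonnegative for every policy, and hence at least $V^*(\nu)-\mathrm{Return}_\nu(\pi)$.

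**Definition 1 (Simulation-Based Agent).** An *$N$-simulation agent* knows $(K,T,D,N)$ but not $\nu$. Before or during play, it makes at most $N$ adaptive calls to a simulator. Each call specifies an event $E\subseteq\Sigma^T$ and returns a fresh draw from $\nu(\cdot\mid E)$, or reports that $\nu(E)=0$. Computation is unrestricted.

**Definition 2 (Minimax Gap).** Taking the infimum over $N$-simulation agents,

$$
\mathrm{Gap}(N)=\inf_{\text{agent}}\ \sup_{\nu:\,\Delta(\nu)\le D}\big[V^*(\nu)-\mathrm{Return}_\nu(\text{agent})\big].
$$

For a sufficiently small universal constant $c_0>0$, we consider parameters satisfying

$$
K,T\ge2,\qquad \log T\le D\le c_0T/K,\qquad T^3\le N\le e^{c_0T}. \tag{2}
$$

Put $L=\sqrt{TD/K}$ and $\Lambda=\log(T/D)$. Condition (2) implies $T\ge1/c_0$, so $T$ is large. It also gives

$$
1\le\log T\le D\le L\le\sqrt{c_0}\,T,\qquad K\le T/D,\qquad \Lambda\ge1.
$$

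## 5 Two Simulation-Based Agents

### 5.1 Monte Carlo Predictive Sampling

At each timestep $t$, this agent:

1. **samples** a table conditioned on the rewards observed so far, and keeps its future $\hat R_{t+1:T}$;
2. **estimates** the mean of $R_t$ by averaging $T$ tables conditioned on those rewards and on $R_{t+1:T}=\hat R_{t+1:T}$;
3. **selects** an action with the largest estimate.

It makes $T(T+1)\le T^3$ calls.

### 5.2 Selection from a Shortlist

This agent uses a finite set $\Pi_d$ of deterministic policies, constructed in Appendix C. The set depends only on $K$, $T$ and $d=\lfloor\log N/(24\Lambda)\rfloor$. Before play, the agent:

1. **samples** $N$ tables from $\nu$;
2. **estimates** the return of each policy in $\Pi_d$ by running it on these tables;
3. **selects** the policy with the largest estimate.

Selecting a policy on sampled scenarios is standard (Ng and Jordan, 2000). The work lies in showing that one short list serves every bandit with $\Delta\le D$.

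## 6 Gap Analyses

### 6.1 The Value of Simulation

**Theorem 1.** *There are universal constants $c,C>0$ such that, under (2),*

$$
c\sqrt{KTD}\,\min\left\{1,\sqrt{\frac{L}{\log N}}\right\}
\le\mathrm{Gap}(N)\le
C\sqrt{KTD}\,\min\left\{1,\sqrt{\frac{L\Lambda}{\log N}}\right\}.
$$

*In particular, Monte Carlo PS is minimax optimal up to a universal constant whenever $N\le e^L$.*

The theorem combines the three results below. The lower bound is Theorem 2. The upper bound follows from Proposition 1 when $\log N<48L\Lambda$, and from Theorem 3 otherwise.

### 6.2 A Guarantee for PS

We first adapt the analysis of Liu et al. (2022) to allow sampling error and irreversible bandits. The proof is in Appendix A.

**Proposition 1.** *In every Bernoulli bandit, Monte Carlo PS satisfies*

$$
\mathrm{Regret}_{\mathrm H}\le\sqrt{(K+1)T\Delta/2}+\sqrt{T\log K/2}.
$$

*This is at most $2\sqrt{KTD}$ when $D\ge\max\{1,\Delta\}$.*

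### 6.3 A Lower Bound for General Agents

**Theorem 2.** *Under (2), for every $N$-simulation agent there is a Bernoulli bandit with $\Delta\le D$ in which the agent falls short of $V^*$ by at least $c\sqrt{KTD}\min\{1,\sqrt{L/\log N}\}$. This remains true if a call may instead request the exact probability of a complete table.*

Appendix B proves this using the game of Section 3.

### 6.4 An Upper Bound for Large Budgets

**Theorem 3.** *Assume (2) and $\log N\ge48L\Lambda$. In every Bernoulli bandit with $\Delta\le D$, selection from a shortlist falls short of $V^*$ by at most $C\sqrt{KTD}\sqrt{L\Lambda/\log N}$.*

The proof is in Appendix C. It approximates $\nu$ within Hellinger distance $\epsilon=O(\sqrt{D/d})$ by a model whose near-optimal policies can be listed. A direct perturbation bound would lose $\epsilon T$, which is too much. Proposition 1 shows that the optimal policy has small hindsight regret, and this reduces the loss to order $\epsilon\sqrt T(KTD)^{1/4}+\epsilon^2T$. The guarantee for PS is thus also used to locate the budget at which PS can be beaten.

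## 7 Concluding Remarks

Predictive information controls both how far a simple agent can be from Bayes-optimality and how much simulation is needed to come closer. In the worst case, PS achieves the best possible order over an exponentially wide range of budgets.

Three limits remain. Our bounds differ by a factor of up to order $\sqrt{\log(T/D)}$ past the threshold. The hard bandits have dependent actions and are not reversible, so more simulation may help much sooner in structured families. Finally, we count simulator calls, and make no claim about the running time of selection from a shortlist.

## A Regret of Monte Carlo PS: Proof of Proposition 1

We use a standard consequence of Hoeffding's lemma and the sub-Gaussian maximal inequality. Given $k$ i.i.d. copies of a random vector in $[0,r]^J$, selecting the coordinate with the largest sample mean loses at most

$$
r\sqrt{\log J/(2k)} \tag{3}
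$$

in expectation, relative to the largest true mean.

Let $F_t=R_{t+1:T}$, and define

$$
g_t=\mathbb I(F_t;A_t,R_{t,A_t}\mid H_{t-1}),\quad
u_t=\mathbb I(R_{1:t-1};R_t\mid H_{t-1},F_t),\quad
J_t=\mathbb I(R_{1:t};F_t\mid H_t).
$$

Since $H_t\perp F_t\mid R_{1:t}$ for all $t$, the chain rule gives

$$
g_t+J_t=\mathbb I(R_{1:t};F_t\mid H_{t-1})
=\mathbb I(R_{1:t-1};F_t\mid H_{t-1})+\Delta_t
=J_{t-1}-u_t+\Delta_t.
$$

As $J_0=J_T=0$, we have $\sum_t(g_t+u_t)=\Delta$.

Let $m_a=\mathbb E[R_{t,a}\mid H_{t-1},F_t]$. By Jensen's and Pinsker's inequalities,

$$
\mathbb E\max_a\mathbb E[R_{t,a}\mid R_{1:t-1}]
\le\mathbb E\max_a\mathbb E[R_{t,a}\mid R_{-t}]
\le\mathbb E\max_a m_a+\sqrt{u_t/2}.
$$

Let $B_t$ be the action produced by Steps 2 and 3 using fresh calls and the true future $F_t$. Then $B_t\perp R_t\mid(H_{t-1},F_t)$, and (3) gives

$$
\mathbb E\max_a m_a\le\mathbb E R_{t,B_t}+\sqrt{\log K/(2T)}.
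$$

Now condition on a value of $H_{t-1}$. The actions $A_t$ and $B_t$ have a common law $(p_a)$, and $A_t$ is independent of $(B_t,R)$. As in Russo and Van Roy (2016), the Cauchy–Schwarz and Pinsker inequalities give

$$
\mathbb E[R_{t,B_t}-R_{t,A_t}]
=\sum_a p_a\big(\mathbb E[R_{t,a}\mid B_t=a]-\mathbb E R_{t,a}\big)
\le\Big(\frac K2\sum_a p_a\,\mathbb I(B_t;R_{t,a})\Big)^{1/2}.
$$

By data processing, we may replace $B_t$ by $F_t$ on the right. Averaging over histories then bounds this term by $\sqrt{Kg_t/2}$. Hence

$$
\mathrm{Regret}_{\mathrm H}\le\sum_t\big(\sqrt{Kg_t/2}+\sqrt{u_t/2}\big)+\sqrt{T\log K/2}.
$$

The Cauchy–Schwarz inequality and $\sum_t(g_t+u_t)=\Delta$ finish the proof. ∎

## B Lower Bound: Proof of Theorem 2

### B.1 The Bandits

Set $\ell=\lceil L\rceil$ and $m=12\ell$. Choose $n\in\{\lceil30\log N\rceil,\lceil30\log N\rceil+1\}$ so that $T'=T-n-m$ is even. Let

$$
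p=\frac{D}{16\ell},\qquad b=\min\Big\{\frac12,\sqrt{\ell/n}\Big\}.
$$

For small $c_0$, we have $T'\ge T/2$, $\ell\le T'/2$ and $1/T\le p\le1/16$.

**Lemma 1 (Scripts).** *One can assign to each $z\in\{0,1\}^m$ an action $a(z)\in\{2,\dots,K\}$ and a string $y(z)\in\{0,1\}^{T'}$ with exactly $T'/2$ ones, so that the following holds. If $Z$ is uniform on a subcube of dimension at least $m/2$, then for every action $a$, set $I$ of at most $\ell$ positions, and pattern $w$,*

$$
\mathbb P\big(a(Z)=a,\ y(Z)_I=w\big)\le\frac{4\cdot2^{-|I|}}{K-1}.
$$

*Proof.* Make all assignments independently and uniformly. The bounds $\binom jk\le2^j/\sqrt j$ and $\binom{T'}{T'/2}\ge2^{T'}/\sqrt{2T'}$ show that each $z$ matches $(a,I,w)$ with probability at most $\rho=2^{1-|I|}/(K-1)$.

By Chernoff's bound, a given subcube $Q$ has more than $2\rho|Q|$ matches with probability at most $e^{-\rho|Q|/3}$. Since $2^{5\ell}\ge T^3$ and $K\le T$, this is at most $e^{-2T^2/3}$. There are at most $T3^T$ choices of $(Q,a,I,w)$, so a union bound applies. ∎

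Next fix a set $\mathcal C\subseteq\{0,1\}^n$ of $T^2$ *masks* at pairwise Hamming distance at least $n/4$. Greedy selection provides one, because a ball of radius $n/4$ contains at most a fraction $e^{-n/8}\le T^{-2}$ of the cube.

Let $\mathcal X=\{0,1\}^n\times\mathcal C$. For $x=(u,v)\in\mathcal X$ and $s\in\{0,1\}^n$, define the *reading*

$$
k_s(x)=u\oplus(s\wedge v).
$$

For each $s$, every reading has exactly $T^2$ preimages. Moreover, for $x\ne x'$ and uniform $s$,

$$
\mathbb P\big(k_s(x)=k_s(x')\big)\le2^{-n/4}. \tag{4}
$$

Indeed, if the masks agree, the readings always differ. Otherwise, equality determines $s_t$ at every position where the masks differ.

Each labeling $G:\mathcal X\to\{1,2\}$ defines a bandit $\nu_G$. With probability $p$ the bandit is *active*. In that case $x=(u,v)$ is uniform on $\mathcal X$, and $\sigma\in\{1,2\}$ equals $G(x)$ with probability $(1+b)/2$. Otherwise the bandit is *idle*, $u$ is uniform, and $v=0$. Rewards come in three stages, with all new randomness independent.

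1. **Hint ($n$ steps).** Action 1 pays the string $u$, and all other actions pay $u\oplus v$.
2. **Announcement ($m$ steps).** Action 1 pays a uniform string $z^1$, and all other actions pay an independent uniform string $z^2$.
3. **Payout ($T'$ steps).** Action 1 pays i.i.d. Bernoulli$(3/4)$ rewards, and the others pay independent fair bits. If the bandit is active, action $a(z^\sigma)$ pays $y(z^\sigma)$ instead.

An agent that selects action 1 exactly when $s_t=0$ observes $k_s(x)$ in the first stage.

**Lemma 2.** *For every $G$, $\Delta(\nu_G)\le D$.*

*Proof.* Let $W=(v,\sigma,z^\sigma)$ if the bandit is active, and let $W$ be a fixed symbol otherwise. By (1),

$$
\Delta\le\mathbb H(W)+\Big[\mathbb H(R\mid W)-\sum_t\mathbb H(R_t\mid R_{-t},W)\Big].
$$

Given $W$, the only dependence across time is within the first stage of an active bandit. There the probabilities of the strings $u$ are proportional to $1\pm b$. Given the other bits, each bit therefore has bias in $[\frac{1-b}2,\frac{1+b}2]$ and entropy at least $\log2-b^2$. So the bracket is at most $pnb^2\le p\ell$. Also,

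$$
\mathbb H(W)\le p\big[\log(e/p)+2\log T+(m+1)\log2\big]\le15p\ell.
$$

The total is at most $16p\ell=D$. ∎

### B.2 The Value of the Hint

Call $G$ *readable* if $G=f\circ k_s$ for some $s$ and some $f:\{0,1\}^n\to\{1,2\}$. Call it *balanced* if, for all $s$ and $k$, each label occupies at most $3/4$ of the set $k_s^{-1}(k)$. Let $V_0=(n+m)/2+3T'/4$.

**Lemma 3.** *We have*

$$
\begin{aligned}
V^*(\nu_G)&\ge V_0+p\big(\tfrac12+\tfrac b2\big)T'/8-1 &&\text{if $G$ is readable},\\
V^*(\nu_G)&\le V_0+p\big(\tfrac12+\tfrac b4\big)T'/8 &&\text{if $G$ is balanced}.
\end{aligned}
$$

*Proof.* Under any deterministic policy, the first $n+m$ observed bits are uniform, whether the bandit is active or idle. The return is therefore $V_0$ plus the expectation of the *gain*

$$
\sum_{t\text{ in payout}}\mathbf 1\{A_t\ne1\}\big(R_{t,A_t}-\tfrac34\big).
$$

Suppose $G=f\circ k_s$. Read $k_s(x)$, select action $f(k_s(x))$ throughout the announcement, and call the observed string $z$. During payout, select $a(z)$ where $y(z)$ has a one, and action 1 elsewhere. If $a(z)$ ever pays zero when selected, use action 1 from then on. The gain is always at least $-3/4$. It equals $T'/8$ when the bandit is active and $\sigma=G(x)$. This proves the first bound.

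Now suppose $G$ is balanced. Fix a deterministic policy and condition on its history through the announcement. The bandit is still active with probability $p$. If it is active, $x$ is uniform on a set $k_s^{-1}(k)$, so each value of $\sigma$ has probability at most $\frac12+\frac b4$.

The strings $z^1,z^2$ are independent of $\sigma$ and uniform on subcubes whose dimensions sum to $m$. Let $j$ index one whose dimension is at least $m/2$. Let $P_a$ count selections of action $a$ during payout, and put $P=\sum_{a\ge2}\mathbb E[P_a\mid\text{idle}]$. There are three cases.

*Idle.* The expected gain is $-P/4$.

*Active with $\sigma\ne j$.* The expected gain is at most $T'/8$.

*Active with $\sigma=j$.* Fix $a\ge2$, and stop the payout history at the $\ell$-th selection of $a$, or at the horizon. By Lemma 1, the joint probability of any such stopped history and the event $a(z^j)=a$ is at most $4/(K-1)$ times the probability of that history in the idle case. The stopped history determines $\min\{P_a,\ell\}$, and $P_a\le(T'/\ell)\min\{P_a,\ell\}$. Only the scripted action can contribute positively, so the expected gain is at most

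$$
\frac{T'}{4\ell}\sum_{a\ge2}\mathbb E\big[\mathbf 1\{a(z^j)=a\}\min\{P_a,\ell\}\big]\le\frac{T'P}{\ell(K-1)}.
$$

Finally,

$$
\frac{pT'}{\ell(K-1)}\le\frac{DT}{16L^2(K-1)}\le\frac18\le\frac{1-p}4.
$$

The first and third cases together thus contribute at most zero. The second has probability at most $p(\frac12+\frac b4)$. ∎

### B.3 The Simulator Hides the Hint

Let $G_0$ be a uniformly random labeling, and let $G_1=f\circ k_s$ with $f$ and $s$ independent and uniform.

**Lemma 4.** *The expected returns of an $N$-simulation agent in $\nu_{G_0}$ and $\nu_{G_1}$ differ by at most $2$.*

*Proof.* Let $\bar\nu$ be the joint law of the table and all hidden variables when $b=0$. It does not depend on $G$. The true joint law has density $1$ with respect to $\bar\nu$ when the bandit is idle. When it is active, the density is $1+b$ if $\sigma=G(x)$ and $1-b$ otherwise. In particular, null events do not depend on $G$.

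Answer a call with event $E$ by drawing from $\bar\nu(\cdot\mid R\in E)$, accepting with probability equal to the density divided by $1+b$, and repeating until acceptance. Each trial inspects at most one label and succeeds with probability at least $1/3$. A request for the probability of a complete table also needs at most one label, since the table determines $x$. Generate the real reward table by one more call, with $E=\Sigma^T$.

The whole interaction is now a procedure that inspects at most $3(N+1)$ labels in expectation. It inspects more than $N^2\ge3(N+1)T$ labels with probability at most $1/T$.

Under $G_0$, each newly inspected point receives a fresh uniform label. The same holds under $G_1$ until two distinct inspected points have the same reading. Couple the two runs to agree until then. The run under $G_0$ is independent of $s$, so by (4) the runs differ with probability at most

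$$
1/T+N^42^{-n/4}\le1/T+1/N\le2/T.
$$

Total rewards lie in $[0,T]$, and the claim follows. ∎

By Hoeffding's inequality, $G_0$ fails to be balanced with probability at most $2\cdot4^ne^{-T^2/8}\le1/T$. Lemmas 3 and 4 then bound the agent's expected return in $\nu_{G_1}$ by $V_0+p(\frac12+\frac b4)T'/8+3$. Since $G_1$ is readable, some realization leaves a gap of at least

$$
\frac{pbT'}{32}-4\ \ge\ \frac{1}{12288}\sqrt{KTD}\,\min\Big\{1,\sqrt{L/\log N}\Big\}-4.
$$

Here we used $\ell\le2L$, $T'\ge T/2$ and $n\le32\log N$. By (2), $\sqrt{KTD}\min\{1,\sqrt{L/\log N}\}\ge c_0^{-1/2}$. The additive constant is therefore absorbed when $c_0$ is small. With Lemma 2, this proves Theorem 2. ∎

## C Selection from a Shortlist: Proof of Theorem 3

The hypotheses give $L\le d\le T/4$ and $d\ge\log N/(48\Lambda)$. Norms are Euclidean unless stated otherwise, and square roots and products of vectors are entrywise. We use the standard inequality $\|\sqrt P-\sqrt Q\|^2\le\mathrm{KL}(P\|Q)$.

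### C.1 An Approximate Model

For nonzero vectors $q=(q_t)_{t\in S}$ in $\mathbb R^\Sigma$, let $U_d(q)$ be the span of the tensors $\bigotimes_{t\in S}w_t$ in which $w_t=q_t$ at all but at most $d$ times. Let $\mathsf P_t$ project the $t$-th factor orthogonally onto $q_t^\perp$. These projections commute, and $U_d(q)$ is the sum of the eigenspaces of $\sum_t\mathsf P_t$ with eigenvalue at most $d$. Hence

$$
\mathrm{dist}(\psi,U_d(q))^2\le\frac1d\sum_{t\in S}\|\mathsf P_t\psi\|^2. \tag{5}
$$

Let $M=\lceil de^d\rceil$ and $B=T2^K$. Let $\mathcal M_d$ consist of all laws $\phi^2$ on $\Sigma^T$, where $\phi$ is a unit vector in a space

$$
U_{2d}(q^{(1)})+\dots+U_{2d}(q^{(M^2)})
$$

and all entries of the vectors $q^{(j)}_t$ lie in $\{0,1/B,\dots,1\}$.

**Lemma 5.** *If $\Delta(\nu)\le D$, some $\hat\nu\in\mathcal M_d$ satisfies $\|\sqrt\nu-\sqrt{\hat\nu}\|^2\le1000D/d$.*

*Proof.* **Step 1: split the timesteps.** For $S\subseteq\{1,\dots,T\}$, let

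$$
e_t(S)=\mathbb H(R_t\mid R_{S\setminus\{t\}})-\mathbb H(R_t\mid R_{-t})\ge0.
$$

In any ordering of the timesteps, (1) expresses $\Delta$ as the sum of the nonnegative terms $\mathbb H(R_t\mid\text{earlier rewards})-\mathbb H(R_t\mid R_{-t})$. Listing $S$ first gives

$$
\sum_{t\in S}e_t(S)\le D,\qquad
\mathbb I(R_S;R_{S^c})\le\mathbb H(R_S)-\sum_{t\in S}\mathbb H(R_t\mid R_{-t})\le D.
$$

For uniformly random $S$, the value $e_t(S)$ is independent of whether $t\in S$, so $\mathbb E\sum_{t\le T}e_t(S)\le2D$. We may therefore fix $S$ with

$$
\sum_{t\le T}\big[e_t(S)+e_t(S^c)\big]\le4D. \tag{6}
$$

**Step 2: approximate one half given the other.** Put $X=R_S$ and $Y=R_{S^c}$. Define

$$
\psi_y=\sqrt{\mathbb P(X=\cdot\mid Y=y)},\qquad
q_y=\Big(\sqrt{\mathbb P(R_t=\cdot\mid Y=y)}\Big)_{t\in S}.
$$

Define the families $q^{\mathrm{all}}$ and $q^X$ like $q_Y$, but conditioning the $t$-th member on $R_{-t}$ and on $R_{S\setminus\{t\}}$, respectively. Squared norms of families are summed over $t$. By (6),

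$$
\mathbb E\|q^{\mathrm{all}}-q_Y\|^2\le4D,\qquad
\mathbb E\|q^{\mathrm{all}}-q^X\|^2\le4D.
$$

Thus $\mathbb E\|q_Y-q^X\|^2\le16D$. Let $Y'$ be a conditionally independent copy of $Y$ given $X$. Since $q^X$ is a function of $X$, the same bound holds for $Y'$. Therefore

$$
\mathbb E\|q_Y-q_{Y'}\|^2\le64D,\qquad \mathbb I(Y;Y')\le\mathbb I(Y;X)\le D.
$$

Round the entries of $q_y$ up to multiples of $1/B$, obtaining $\tilde q_y$ with $\|\tilde q_y-q_y\|\le1$. Put

$$
\delta(y,y')=\mathrm{dist}\big(\psi_y,U_d(\tilde q_{y'})\big)^2\in[0,1].
$$

When all coordinates except $t$ are fixed, $\psi_y$ reduces to $\sqrt{\mathbb P(R_t=\cdot\mid R_{-t})}$ times the square root of the probability of the fixed coordinates given $Y=y$. So (5) gives, for fixed $y$ and $y'$,

$$
\sqrt{d\,\delta(y,y')}
\le\mathbb E\big[\|q^{\mathrm{all}}-\tilde q_{y'}\|^2\mid Y=y\big]^{1/2}
\le\mathbb E\big[\|q^{\mathrm{all}}-q_y\|^2\mid Y=y\big]^{1/2}+\|q_y-q_{y'}\|+1.
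$$

By Minkowski's inequality and $D\ge1$, we obtain $\mathbb E\,\delta(Y,Y')\le121D/d$.

**Step 3: use only $M$ centers.** Draw $y_1,\dots,y_M$ independently from the law of $Y'$. Define

$$
\lambda_y(y')=\frac{\mathbb P(Y'=y'\mid Y=y)}{\mathbb P(Y'=y')},\qquad
\beta_y=\mathbb P\big(\lambda_y(Y')>e^d\mid Y=y\big).
$$

The negative part of $\log\lambda_Y(Y')$ has mean at most $1/e$. Markov's inequality therefore gives $\mathbb E\beta_Y\le(D+1)/d\le2D/d$.

For fixed $y$, accept each $y_i$ with probability $e^{-d}\lambda_y(y_i)\mathbf 1\{\lambda_y(y_i)\le e^d\}$. If $\beta_y\le1/2$, the probability that none is accepted is at most $e^{-d/2}$. The first accepted point has the law of $Y'$ given $Y=y$ and $\lambda_y(Y')\le e^d$. If $\beta_y>1/2$, we use $\delta\le1\le2\beta_y$. Altogether,

$$
\mathbb E\min_i\delta(Y,y_i)\le2\,\mathbb E\,\delta(Y,Y')+e^{-d/2}+2\,\mathbb E\beta_Y\le250D/d.
$$

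Fix a list that attains this bound, and let $U=\sum_iU_d(\tilde q_{y_i})$.

**Step 4: combine the halves.** Projecting the $X$-factor of $\sqrt\nu$ onto $U$ has squared error $\mathbb E\,\mathrm{dist}(\psi_Y,U)^2\le250D/d$. Exchanging $X$ and $Y$ gives a space $U'$ with the same guarantee. The two projections commute, so

$$
\mathrm{dist}(\sqrt\nu,U\otimes U')^2\le500D/d.
$$

The nearest unit vector $\phi\in U\otimes U'$ has at most twice this squared distance. Concatenating the centers of the two halves shows that $\hat\nu=\phi^2$ belongs to $\mathcal M_d$. Replacing $\phi$ by $|\phi|=\sqrt{\hat\nu}$ does not increase the distance. ∎

### C.2 The Shortlist

**Lemma 6.** *There is a set $\Pi_d$ of deterministic policies with $\log|\Pi_d|\le e^{22d\Lambda}$ that contains, for every $\hat\nu\in\mathcal M_d$, a policy with return at least $V^*(\hat\nu)-2$.*

*Proof.* For a signed measure $\mu$ on $\Sigma$, let

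$$
O\mu=\big(\mu\{r:r_a=i\}\big)_{a\le K,\ i\in\{0,1\}}\in\mathbb R^{2K}.
$$

Under a deterministic policy, the probability of each history consistent with the policy is an entry of $O^{\otimes T}\hat\nu$. Thus the *return vector* $(\mathrm{Return}_{\hat\nu}(\pi))_\pi$, indexed by deterministic policies, is a fixed linear function of $O^{\otimes T}\hat\nu$.

Expand $\hat\nu=\phi^2$. It is a linear combination of product measures, each having factors $q_t^{(j)}q_t^{(j')}$ at all but at most $4d$ times, for some pair $(j,j')$. Its return vector therefore lies in a linear space of dimension at most

$$
\kappa=M^4\binom T{4d}(2K)^{4d}.
$$

This space is determined by the $2KTM^4$ entries of the vectors $O(q_t^{(j)}q_t^{(j')})$. Each entry is a multiple of $B^{-2}$ in $[0,2^K]$, and so takes at most $e^{5T}$ values. There are thus at most $\exp(10KT^2M^4)$ such spaces.

In each space, choose a maximal set of return vectors of members of $\mathcal M_d$ whose pairwise sup-norm distances exceed $1$. By volume comparison, it has at most $(2T+1)^\kappa$ elements. For each chosen vector, put an optimal policy in $\Pi_d$. Every return vector of $\mathcal M_d$ is within $1$ of a chosen one, which gives the claimed guarantee.

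It remains to count. We have $M\le e^{2d}$, $T\le e^d$ and $KT/d\le KT/L\le(T/D)^2$. Hence

$$
\kappa\le e^{8d}\Big(\frac{eKT}{2d}\Big)^{4d}\le e^{20d\Lambda},
\qquad
\log|\Pi_d|\le10KT^2M^4+\kappa\log(2T+1)\le e^{22d\Lambda}. \qquad ∎
$$

### C.3 From the Approximate Model to the True Bandit

**Lemma 7.** *Suppose $\|\sqrt\nu-\sqrt{\hat\nu}\|\le\epsilon$, and let $\hat\pi$ be a deterministic policy within $2$ of optimal for $\hat\nu$. Let $\rho$ be the hindsight regret of an optimal policy for $\nu$. Then*

$$
V^*(\nu)-\mathrm{Return}_\nu(\hat\pi)\le4+4\epsilon\sqrt{2T(2\rho+1)}+10\epsilon^2T.
$$

*Proof.* Let $\pi^*$ be deterministic and optimal for $\nu$. Let $g(r)$ be its total reward on table $r$ minus that of $\hat\pi$, and put $\gamma=\mathbb E_\nu g$. Then $|g|\le T$ and $\mathbb E_{\hat\nu}g\le2$.

With $\eta=\sqrt\nu-\sqrt{\hat\nu}$, we have $\nu-\hat\nu=2\eta\sqrt\nu-\eta^2$. By the Cauchy–Schwarz inequality,

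$$
\gamma\le2+2\epsilon\sqrt{\mathbb E_\nu g^2}+\epsilon^2T. \tag{7}
$$

Let $m_{t,a}=\mathbb E_\nu[R_{t,a}\mid R_{1:t-1}]$ and $Z^\pi=\sum_t(\max_a m_{t,a}-m_{t,A_t^\pi})$. The variables $Z^{\pi^*}$ and $Z^{\hat\pi}$ lie in $[0,T]$ and have means $\rho$ and $\rho+\gamma$. Moreover, $g-(Z^{\hat\pi}-Z^{\pi^*})$ is a sum of $T$ martingale differences, each with variance at most $1$. Consequently,

$$
\mathbb E_\nu g^2\le2T(2\rho+\gamma)+2T.
$$

Substitute this into (7), use $2\epsilon\sqrt{2T\gamma}\le\gamma/2+4\epsilon^2T$, and rearrange. ∎

We now complete the proof. By Lemmas 5 and 6, Lemma 7 applies to some $\hat\pi\in\Pi_d$ with

$$
\epsilon^2T=1000\,DT/d=1000\sqrt{KTD}\cdot L/d.
$$

Proposition 1 gives $\rho\le2\sqrt{KTD}$. Since $L\le d\le T/4$, the gap of $\hat\pi$ is at most a universal constant times $\sqrt{KTD}\sqrt{L/d}$, and this last quantity is at least $1$.

Finally, $N\ge e^{24d\Lambda}\ge T^2\log|\Pi_d|$. By (3), selecting from $\Pi_d$ on $N$ sampled tables loses at most $1$ more in expectation. Substituting $d\ge\log N/(48\Lambda)$ proves Theorem 3. ∎
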